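# ENDPOINT CONTROL FOR AECSF: A SHORT PROOF BY SYMMETRIZATION AND FOURIER REPRESENTATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free score filters replace a learned score with a weighted average over an ensemble. In the adaptive ensemble conditional score filter (AECSF) of Zhang et al. (2026), the points at which this average is evaluated also determine how the ensemble is resampled, and the resulting importance corrections are unbounded. The existing endpoint analysis handles this feedback with martingale decompositions, three cutoffs, and two covering arguments. We give a shorter, self-contained proof under the same assumptions. Symmetrization bounds the error added at each stage by the expected Euclidean norm of the weights. The Fourier representation of the Gaussian kernel then transfers this bound to all evaluation points at once. These estimates yield the full endpoint theorem, together with its extensions to unbounded proposals with raw or clipped scores.

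## 1 Introduction

An ensemble filter passes its analysis samples to the next forecast, so errors made during one update affect later predictions. Training-free score filters generate these samples by reverse diffusion, with a score computed from finitely many states (Bao et al., 2024). A basic question is whether the resulting sampling error disappears as the number of states grows.

AECSF computes the score from $M$ weighted proposals shared by all reverse particles. Zhang et al. (2026) compare it with a numerical reference in which the proposal distribution is propagated without sampling. Their main result, Theorem C.4, bounds the Wasserstein error of the output in terms of stagewise score errors, and shows that these errors vanish for proposals with bounded support. Their Corollary C.4a and Proposition C.4b extend endpoint consistency to unbounded proposals.

The Wasserstein inequality is a standard discrete Grönwall estimate, and we claim no simplification of that step. The work lies in the convergence statements, which face two obstacles. First, a proposal far from the reverse particles is rarely selected and receives a large weight when it is. Second, the score is evaluated at points that depend on the proposals, so convergence at each fixed point is insufficient.

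We handle both obstacles using unnormalized weights, which suffice because the score does not depend on their scale. Our contributions are as follows.

- We reduce proposal error to one scalar, the expected Euclidean norm of the weights. The same inequality covers stages with and without resampling, and it needs no second moment.
- We replace both covering arguments with one Fourier formula, which allows arbitrary dependence between proposals and evaluation points.
- We deduce all three endpoint results without using any proposition of the original paper. One induction treats raw and clipped scores together.

## 2 Related Work

**Analysis of ensemble diffusion samplers.** The closest work, and the only earlier proof of these results known to us, is Zhang et al. (2026, Appendix C.4). We keep its formulation and its coupling of the reverse chains. We also reuse, with proofs, two of its observations: the reference retains positive mass on a fixed ball, and selection is controlled when half of the reverse particles lie in a ball. Young et al. (2026) bound score error for another sequential Monte Carlo (SMC) sampler in terms of the Wasserstein accuracy of its auxiliary particles. Strasman et al. (2026) study samplers that resample the diffusion particles themselves.

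**Weighted particle systems.** Selection followed by importance correction is the mechanism of the auxiliary particle filter (Pitt & Shephard, 1999). Unbiasedness of the unnormalized measure is classical (Del Moral, 2004; Aristoff, 2016), as is induction on the worst error over bounded test functions (Crisan & Doucet, 2002; Rebeschini & van Handel, 2015). Douc & Moulines (2008) propagate consistency together with smallness of the weights, for targets that do not vary with the sample size. Webber (2019) permits adaptive resampling that increases the largest weight by at most a constant factor. AECSF need not satisfy either restriction. The symmetrization we use is the usual proof of the upper inequality of Marcinkiewicz & Zygmund (1937).

**Uniform kernel estimates.** Bounding a kernel estimator uniformly through an empirical characteristic function goes back to Parzen (1962). Crisan & Míguez (2014) study kernel estimates of densities and their derivatives built from particle filters. Our contribution is to combine these classical tools into a short analysis of the AECSF feedback loop.

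## 3 Sampling Problem and Numerical-Reference Formulation

Fix one assimilation cycle and condition on its inputs. The dimension $d$, the number of stages $K$, and the resampling schedule are fixed, and limits are taken as $M\to\infty$. Write $\|\cdot\|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ about the origin. Tightness always means tightness uniformly in $M$.

Stage $k$ has a potential $G_k:\mathbb R^d\to(0,1]$, a residual likelihood $\ell_k$, and a Gaussian factor

$$\phi_k(x,z)=\exp\!\big(-\|x-a_kz\|^2/(2\sigma_k^2)\big),\qquad a_k\ne0,\quad \sigma_k>0.$$

These do not depend on $M$. Zhang et al. allow $G_k\le b_k$. Dividing by $b_k$ leaves the algorithm unchanged and multiplies the unnormalized quantities below by fixed constants. The deterministic Markov kernels $Q_k$ that move proposals, the number $J$ of reverse particles, and the initial data may all depend on $M$.

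**Proposals.** Let $\widehat\Gamma_k=\sum_{m=1}^M u_{k,m}\delta_{z_{k,m}}$, starting from a deterministic probability measure $\widehat\Gamma_0=\Gamma_0$. At stage $k$, abbreviate $z_m=z_{k-1,m}$ and set

$$c=\widehat\Gamma_{k-1}(G_k),\qquad \omega_m=\frac{u_{k-1,m}G_k(z_m)}{c},\qquad H(z)=\frac1J\sum_{j=1}^J\frac{\phi_k(X_{k-1}^j,z)}{\sum_m\omega_m\phi_k(X_{k-1}^j,z_m)}. \tag{1}$$

Here the $X_{k-1}^j$ are the current reverse particles, also called queries. Each child $i\le M$ receives a parent $A_i$ and a weight:

$$\begin{aligned}
&\text{without resampling:} && A_i=i, && u_{k,i}=c\,\omega_i;\\
&\text{with resampling:} && A_i \text{ stratified from } \pi_m=\omega_mH(z_m), && u_{k,i}=\frac{c}{MH(z_{A_i})}.
\end{aligned} \tag{2}$$

Stratified selection applies the quantile function of $\pi$ to independent uniform points of the intervals $((i-1)/M,i/M)$. The children then move independently, with $z_{k,i}\sim Q_k(z_{A_i},\cdot)$. Normalizing $\widehat\Gamma_k$ gives the AECSF proposal measure.

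Let $\mathcal F_k$ contain everything generated before this selection, including the queries. Given $\mathcal F_k$, the pairs $(A_i,z_{k,i})$ are independent. Under resampling, parent $m$ has $M\pi_m$ children on average. In both branches its children therefore have expected total weight $c\,\omega_m$, so for bounded measurable $F$,

$$\mathbb E\Big[\sum_i u_{k,i}F(z_{A_i},z_{k,i})\,\Big|\,\mathcal F_k\Big]=\iint\widehat\Gamma_{k-1}(dz)\,G_k(z)\,Q_k(z,dz')\,F(z,z'). \tag{3}$$

The numerical reference is defined by

$$\Gamma_k(f)=\Gamma_{k-1}(G_kQ_kf). \tag{4}$$

By induction, $\mathbb E\widehat\Gamma_k=\Gamma_k$ and $\Gamma_k(1)\le1$.

**Scores and reverse chains.** The reference conditional mean and score are

$$D_k(x)=\frac{\int z\,\phi_k(x,z)\ell_k(z)\,\Gamma_k(dz)}{\int\phi_k(x,z)\ell_k(z)\,\Gamma_k(dz)},\qquad s_k(x)=\frac{a_kD_k(x)-x}{\sigma_k^2}, \tag{5}$$

which we assume are defined. A hat on any such quantity means that $\Gamma_k$ is replaced by $\widehat\Gamma_k$.

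Let $P_k$ be a fixed nonexpansive map, and put $S_k=P_k\circ s_k$ and $\widehat S_k=P_k\circ\widehat s_k$. The identity map gives raw scores, and a bounded map covers clipping. For fixed Euler coefficients $\lambda_k\in\mathbb R$ and $\alpha_k\ge0$, the two chains share their noise:

$$\begin{aligned}
X_k^j&=\lambda_kX_{k-1}^j+\alpha_k\widehat S_k(X_{k-1}^j)+\xi_k^j,\\
Y_k^j&=\lambda_kY_{k-1}^j+\alpha_kS_k(Y_{k-1}^j)+\xi_k^j.
\end{aligned} \tag{6}$$

Choose one index $I$ uniformly from $\{1,\dots,J\}$, independently of everything else. We write $X_k,Y_k,\xi_k$ for $X_k^I,Y_k^I,\xi_k^I$.

## 4 The Endpoint Analysis

### 4.1 Weight-norm control of proposal error

We track two numbers,

$$e_k=\sup_{|f|\le1}\mathbb E\big|\widehat\Gamma_k(f)-\Gamma_k(f)\big|,\qquad v_k=\mathbb E\|u_k\|, \tag{7}$$

where $u_k$ is the weight vector and $f$ ranges over deterministic measurable complex-valued functions. Proposition A.1 shows that

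$$e_k\le e_{k-1}+2v_k,\qquad e_0=0. \tag{8}$$

The Euclidean norm is convenient because it accommodates both small and exceptional weights. Weights of order $1/M$ contribute order $M^{-1/2}$. All other weights contribute at most their sum, whose expectation is given by (3).

### 4.2 Score estimation at dependent queries

Let $p_k(x)$ be the denominator of $D_k(x)$, and set $\Phi_k=(p_k,\nabla p_k)$. When $0<\ell_k\le1$, differentiation under the integral gives $s_k=\nabla p_k/p_k$. Proposition A.2 shows that

$$\mathbb E\sup_{x\in\mathbb R^d}\big\|\widehat\Phi_k(x)-\Phi_k(x)\big\|\le\kappa_ke_k,\qquad \kappa_k=(1+d/\sigma_k^2)^{1/2}. \tag{9}$$

The supremum is inside the expectation, so the bound applies at any random query.

### 4.3 Endpoint error and consistency

**Assumptions.** Define $C_k=\mathbb E[\widehat\Gamma_{k-1}(1)^2\Lambda_k]$, where

$$\Lambda_k=\begin{cases}\sum_m\omega_m/H(z_m), & \text{with resampling},\\ M\sum_m\omega_m^2, & \text{with no resampling and a random move},\\ 0, & \text{with no resampling and a deterministic move}.\end{cases}$$

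Zhang et al. use two alternative sets of hypotheses.

- **(B$_k$) Bounded proposals.** The measures $\widehat\Gamma_k$ and $\Gamma_k$ are supported in a fixed ball $B_b$, on which $\ell_k$ is positive and continuous. The query $X_{k-1}$ is tight, $\inf_M\Gamma_k(1)>0$, and $C_1,\dots,C_k$ are bounded in $M$.
- **(U) Unbounded proposals.** Every $G_k$ and $\ell_k$ is positive, continuous, and bounded, and $\max_m u_{0,m}\to0$. For some $r>0$ and $L<\infty$ independent of $M$, the function $V(z)=1+\|z\|^r$ satisfies $\Gamma_0(V)\le L$ and $Q_kV\le LV$.

Under either hypothesis we may take $\ell_k$ continuous on $\mathbb R^d$ with values in $(0,1]$. Under (B$_k$), first compose it with the projection onto $B_b$. In both cases, divide it by its supremum. Neither operation changes the scores.

**Theorem 1 (endpoint error and consistency).** Let $q_k=\|\widehat S_k(X_{k-1})-S_k(X_{k-1})\|_{L^2}$.

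**(i)** Suppose each map $\Psi_k(x)=\lambda_kx+\alpha_kS_k(x)$ is $\beta_k$-Lipschitz. For every probability law $q_\star$ with finite second moment,

$$W_2(\mathcal L(X_K),q_\star)\le\Big(\prod_{k=1}^K\beta_k\Big)\|X_0-Y_0\|_{L^2}+\sum_{k=1}^K\alpha_k\Big(\prod_{i=k+1}^K\beta_i\Big)q_k+W_2(\mathcal L(Y_K),q_\star). \tag{10}$$

**(ii)** Under (B$_k$), $q_k\to0$.

**(iii)** Under (U), suppose $X_0,\xi_1,\dots,\xi_K$ are tight and $X_0-Y_0\to0$ in probability. Then, for every $k\le K$, the query $X_k$ is tight and $X_k-Y_k\to0$ in probability. The bounded-Lipschitz distance between the endpoint laws tends to zero.

**(iv)** In (iii), suppose also that every $P_k$ is bounded and $\|X_0-Y_0\|_{L^2}\to0$. Then $\|X_K-Y_K\|_{L^2}\to0$, and hence $W_2(\mathcal L(X_K),\mathcal L(Y_K))\to0$.

Parts (i) and (ii) are Theorem C.4 of Zhang et al., and part (iii) contains their Proposition C.4b. Part (iv) contains their Corollary C.4a, whose second-moment hypotheses imply the tightness required here. Appendix A gives the complete proof. Appendix B records the initialization bound mentioned in Theorem C.4 and two consequences of our estimates.

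## 5 Discussion and Conclusion

The proof consists of three short propositions and one induction along the reverse chain. Table 1 shows what they replace.

Table 1: Steps in the two proofs. Labels C.1–C.4b refer to Zhang et al. (2026).

| Task | Original proof | Present proof |
|---|---|---|
| Propagate proposal error | Two expansions in backward functions, each followed by normalization (C.1, C.1a) | Recursion (8) |
| Control large corrections | Cutoffs on mass, queries, and parents, applied to the largest weight and again to the innovations (C.1a) | One radius, used once |
| Evaluate at dependent queries | Two finite-net arguments with separate derivative bounds (C.2, C.2a) | One Fourier formula |
| Pass to endpoints | Separate inductions for clipped and raw scores (C.4a, C.4b) | One induction |

The scope is that of the original results. The grid and dimension are fixed, and consistency is relative to the numerical reference. The last term of (10) need not vanish as $M$ grows.

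## A Proposal Estimates and Proof of the Endpoint Theorem

### A.1 Symmetrization

**Proposition A.1 (one-step proposal error).** Inequality (8) holds at every stage. Moreover, $e_k\le2\sum_{i=1}^k(C_i/M)^{1/2}$.

*Proof.* Fix $|f|\le1$ and put $U_i=u_{k,i}f(z_{k,i})$. Work conditionally on $\mathcal F_k$, so that the $U_i$ are independent. Let $(U_i')$ be an independent copy and let $\varepsilon_i$ be independent uniform signs. Then

$$\mathbb E\Big|\sum_i(U_i-\mathbb EU_i)\Big|\le\mathbb E\Big|\sum_i\varepsilon_i(U_i-U_i')\Big|\le2\,\mathbb E\Big|\sum_i\varepsilon_iU_i\Big|\le2\,\mathbb E\|u_k\|.$$

The first step uses Jensen's inequality and the symmetry of $U_i-U_i'$. The last uses Cauchy–Schwarz in the signs.

By (3), the conditional mean of $\sum_iU_i=\widehat\Gamma_k(f)$ is $\widehat\Gamma_{k-1}(G_kQ_kf)$. Since $|G_kQ_kf|\le1$, this mean is within $e_{k-1}$ of $\Gamma_k(f)$ in $L^1$. Removing the conditioning proves (8).

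In the first two cases defining $\Lambda_k$, (2) gives $\mathbb E[\|u_k\|^2\mid\mathcal F_k]=c^2\Lambda_k/M$. As $c\le\widehat\Gamma_{k-1}(1)$, we get $v_k\le(C_k/M)^{1/2}$. In the third case, $\widehat\Gamma_k(f)$ equals its conditional mean, so $e_k\le e_{k-1}$. Summing over stages proves the second claim. ∎

### A.2 Fourier representation

**Proposition A.2 (scores at dependent queries).** Let $\ell_k$ be continuous with values in $(0,1]$. Then (9) holds. Suppose further that $e_k\to0$ and that $\inf_M\Gamma_k(B_b)>0$ for some $b$. If $X,Y$ are any random vectors with $Y$ tight and $X-Y\to0$ in probability, then $s_k(Y)$ is tight and

$$\widehat s_k(X)-s_k(Y)\to0\quad\text{in probability}.$$

*Proof.* Drop the index $k$. Let $\gamma=\mathcal N(0,\sigma^{-2}\mathbf I_d)$ and $f_t(z)=\ell(z)\exp(-\mathrm i a\,t\cdot z)$, so that $|f_t|\le1$. The Gaussian characteristic function gives $\phi(x,z)=\int\exp(\mathrm i t\cdot(x-az))\,\gamma(dt)$. Hence

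$$\Phi(x)=\int(1,\mathrm it)\exp(\mathrm it\cdot x)\,\Gamma(f_t)\,\gamma(dt), \tag{11}$$

and the same formula holds with hats. Subtracting,

$$\sup_x\|\widehat\Phi(x)-\Phi(x)\|\le\int(1+\|t\|^2)^{1/2}\,\big|\widehat\Gamma(f_t)-\Gamma(f_t)\big|\,\gamma(dt). \tag{12}$$

Taking expectations proves (9), because $\int(1+\|t\|^2)\,\gamma(dt)=\kappa^2$.

Since $|\Gamma(f_t)|\le1$, formula (11) also shows that $\Phi$ is bounded by $\kappa$ and is $\kappa^2$-Lipschitz. Therefore

$$\delta:=\|\widehat\Phi(X)-\Phi(Y)\|\le\sup_x\|\widehat\Phi(x)-\Phi(x)\|+\kappa^2\|X-Y\|\to0$$

in probability. The bound $p(x)\ge\Gamma(B_b)\min_{z\in B_b}\phi(x,z)\ell(z)$ keeps $p$ away from zero on every ball, uniformly in $M$. Thus $1/p(Y)$ is tight, and so is $\|s(Y)\|\le\kappa/p(Y)$. With probability tending to one we have $\delta\le p(Y)/2$, and then

$$\|\widehat s(X)-s(Y)\|=\frac{\big\|\nabla\widehat p(X)-\nabla p(Y)-s(Y)\,[\widehat p(X)-p(Y)]\big\|}{\widehat p(X)}\le\frac{2\delta\,(1+\|s(Y)\|)}{p(Y)}.$$

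The right side is $\delta$ times a tight variable, so it tends to zero in probability. ∎

### A.3 Weights on an unbounded state space

The next proposition is needed only for parts (iii) and (iv).

**Proposition A.3 (vanishing weight norm).** Under (U), each $\Gamma_k$ is tight and gives uniformly positive mass to some fixed ball. If $X_0,\dots,X_{k-1}$ are tight, then $v_k\to0$ and $e_k\to0$.

*Proof.* By (4), $\Gamma_k(V)\le L^{k+1}$, which gives tightness. A tight family with uniformly positive total mass has uniformly positive mass on some ball. This applies to $\Gamma_0$. It passes from $\Gamma_{k-1}$ to $\Gamma_k$ because $\Gamma_k(1)=\Gamma_{k-1}(G_k)$ and $G_k$ has a positive minimum on that ball.

For the second claim, use induction from $e_0=0$ and $v_0\le(\max_mu_{0,m})^{1/2}\to0$. By (8), it suffices to show that $v_k\to0$. Without resampling, $v_k\le v_{k-1}$.

With resampling, fix $R$ and let $E\in\mathcal F_k$ be the event that at least half of the queries lie in $B_R$. Markov's inequality gives $\Pr(E^c)\le2\Pr(\|X_{k-1}\|>R)$. The denominators defining $H$ are at most one. On $E$, therefore,

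$$H(z)\ge h_R:=\tfrac12\min_{B_R\times B_R}\phi_k>0\qquad(z\in B_R),$$

and each child of a parent in $B_R$ has weight at most $c/(Mh_R)$. Bounding the norm of the remaining weights by their sum gives

$$\|u_k\|\le\frac{c}{h_R\sqrt M}+\sum_iu_{k,i}\big(\mathbf 1_{E^c}+\mathbf 1_{\{z_{A_i}\notin B_R\}}\big).$$

Take expectations using (3). Since $c=\widehat\Gamma_{k-1}(G_k)$, we have $\mathbb Ec\le1$ and $\mathbb E|c-\mathbb Ec|\le e_{k-1}$, so $\mathbb E[c\mathbf 1_{E^c}]\le e_{k-1}+\Pr(E^c)$. Hence

$$v_k\le\frac1{h_R\sqrt M}+e_{k-1}+2\Pr(\|X_{k-1}\|>R)+\Gamma_{k-1}(B_R^c).$$

Let $M\to\infty$ and then $R\to\infty$. ∎

### A.4 Proof of Theorem 1

**(i)** The noise cancels in (6), leaving

$$X_k-Y_k=\Psi_k(X_{k-1})-\Psi_k(Y_{k-1})+\alpha_k(\widehat S_k-S_k)(X_{k-1}).$$

Thus $\|X_k-Y_k\|_{L^2}\le\beta_k\|X_{k-1}-Y_{k-1}\|_{L^2}+\alpha_kq_k$. Iterate, use $(X_K,Y_K)$ as a coupling, and apply the triangle inequality for $W_2$.

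**(ii)** Proposition A.1 gives $e_k\to0$. Proposition A.2, with $X=Y=X_{k-1}$, gives $(\widehat s_k-s_k)(X_{k-1})\to0$ in probability. Both conditional means lie in $B_b$, so

$$\|\widehat S_k-S_k\|\le\|\widehat s_k-s_k\|\le2|a_k|b/\sigma_k^2$$

everywhere. Bounded convergence gives $q_k\to0$.

**(iii)** Suppose that $X_i,Y_i$ are tight and $X_i-Y_i\to0$ in probability for all $i<k$. This holds for $k=1$ by hypothesis. Proposition A.3 supplies the assumptions of Proposition A.2. Hence $s_k(Y_{k-1})$ is tight and $\widehat s_k(X_{k-1})-s_k(Y_{k-1})\to0$ in probability. The map $P_k$ preserves both properties. By (6), $Y_k$ is tight and $X_k-Y_k\to0$ in probability, so $X_k$ is tight as well. This completes the induction. The bounded-Lipschitz distance is at most $\mathbb E\min\{2,\|X_K-Y_K\|\}$, which tends to zero.

**(iv)** For bounded $P_k$, (6) gives $\|X_K-Y_K\|\le C(1+\|X_0-Y_0\|)$ with $C$ independent of $M$. The variables $\|X_K-Y_K\|^2$ are therefore uniformly integrable for large $M$, and the convergence in (iii) holds in $L^2$. ∎

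## B Initialization and Further Consequences

**Standardized initialization.** We include the calculation behind Proposition C.3 of Zhang et al., which bounds the first term of (10). Let $J\ge2$ and let $N^1,\dots,N^J$ be independent standard Gaussian vectors. In each coordinate, with sample mean $\bar N$ and sample standard deviation $T$, set $X_0^j=(N^j-\bar N)/\widetilde T$, where $\widetilde T=\max(T,\varepsilon)$. Then

$$X_0^j-N^j=(N^j-\bar N)(\widetilde T^{-1}-1)-\bar N.$$

The cross term vanishes when the square is averaged over $j$. For the reference initialization $Y_0^j=\epsilon_aZ^j+N^j$, with each $Z^j$ distributed as the analysis state $Z$, this gives

$$\|X_0-Y_0\|_{L^2}\le\sqrt d\,\Big(\frac1J+\frac{J-1}J\,\mathbb E\big[T^2(\widetilde T^{-1}-1)^2\big]\Big)^{1/2}+\epsilon_a\|Z\|_{L^2}.$$

**Normalized proposals and conditional means.** Let $\nu_k$ and $\eta_k$ be the normalizations of $\widehat\Gamma_k$ and $\Gamma_k$. The identity

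$$\Gamma_k(1)\,(\nu_k-\eta_k)(f)=(\widehat\Gamma_k-\Gamma_k)(f)-\nu_k(f)\,(\widehat\Gamma_k-\Gamma_k)(1)$$

gives $\sup_{|f|\le1}\mathbb E|(\nu_k-\eta_k)(f)|^2\le4e_k/\Gamma_k(1)$. Also, $\widehat D_k-D_k=(\sigma_k^2/a_k)(\widehat s_k-s_k)$. Under (U) with tight queries, Propositions A.2 and A.3 therefore recover the proposal and conditional-mean consistency of Propositions C.1a and C.2a.

**A mean-square rate.** Assume (B$_k$) and let $|f|\le1$. By conditional independence, the expected conditional variance of $\widehat\Gamma_k(f)$ is at most $C_k/M$. The law of total variance and induction give

$$\mathbb E|\widehat\Gamma_k(f)-\Gamma_k(f)|^2\le\frac1M\sum_{i=1}^kC_i.$$

Cauchy–Schwarz in (12) then yields $\mathbb E\sup_x\|\widehat\Phi_k(x)-\Phi_k(x)\|^2=O(1/M)$. On $B_R$ we have $\|\widehat s_k\|\le(R+|a_k|b)/\sigma_k^2$, the function $p_k$ is uniformly positive, and

$$\widehat s_k-s_k=\frac{\nabla\widehat p_k-\nabla p_k-\widehat s_k\,(\widehat p_k-p_k)}{p_k}.$$

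Using the bound from part (ii) outside $B_R$, we obtain

$$q_k^2\le\frac{c_R}M+\frac{4a_k^2b^2}{\sigma_k^4}\Pr(\|X_{k-1}\|>R),$$

with $c_R$ independent of $M$. For fixed $R$, optimizing the mesh in Proposition C.2 of Zhang et al. gives order $M^{-2/(d+2)}$ in place of the first term. The Fourier argument thus removes the dimension from the exponent, although $c_R$ can still grow rapidly with $d$.
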